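# The redundancy of sequential prediction with coded side information under general losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor forecasts an i.i.d. sequence one symbol at a time, helped by a rate-limited message from a compressor that knows the whole sequence. Under logarithmic loss, the optimal cumulative loss exceeds the distortion-rate bound by a constant. For a predictor that ignores the past, the classical excess corresponds to $\frac12\log n$ nats of rate. We determine the excess for a general loss on a finite alphabet, at every rate where the rate-distortion problem is nondegenerate. It corresponds to $\alpha\log n+O(\log\log n)$ nats, where $\alpha\in[0,\frac12]$ has a single-letter formula. Thus the past of a memoryless sequence helps to predict its future, except in balanced cases. Under zero-one loss on a binary source, $\alpha$ depends on a ratio of two varentropies, and there is a phase transition to bounded redundancy.

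## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. on a finite alphabet. Having seen $X^{t-1}$, a predictor chooses an action $a_t$ and pays $\ell(X_t,a_t)$. At time zero it receives one of $\lfloor e^{nR}\rfloor$ messages from a compressor that knows $X^n$. We ask for the smallest expected cumulative loss $L_n^*(R)$. Equivalently, we ask how well the best of $\lfloor e^{nR}\rfloor$ experts can perform when the experts are designed for that purpose.

The problem is also known as competitive prediction, or source coding with feedforward. To first order the past is useless: $L_n^*(R)/n$ tends to the distortion-rate function $d(R)$; see Weissman and Merhav (2003), Martinian and Wornell (2004), and Venkataramanan and Pradhan (2007). A predictor that ignores the past is an ordinary lossy decompressor. For finite action sets, under regularity conditions, Pilc (1968) and Zhang et al. (1997) showed that its optimal loss is

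$$n\,d(R)+\tfrac{\lambda}{2}\log n+o(\log n),\qquad \lambda=-d'(R).\tag{1}$$

Shkel et al. (2018) studied the sequential problem under log-loss. They identified compressor-predictor systems, up to an additive $\log 2$, with distributions of large min-entropy. For memoryless sources this implies that the logarithmic term in (1) disappears. Their argument rests on the chain rule for log-loss, so it does not say what access to the past is worth under any other loss.

We answer this question by proving that

$$L_n^*(R)=n\,d(R)+\lambda\alpha\log n+O(\log\log n)\tag{2}$$

for an explicit $\alpha$. For example, take a Bernoulli$(p)$ source with zero-one loss and $d(R)=D$. Then

$$\alpha=\frac12\left(1-\sqrt{\frac{\mathsf V(p)}{\mathsf V(D)}}\right)_+^2,\qquad \mathsf V(q)=q(1-q)\log^2\frac{1-q}{q},\tag{3}$$

and the optimal expected number of mistakes is $nD+O(1)$ whenever $\mathsf V(p)>\mathsf V(D)$.

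The mechanism is as follows. The loss of a fixed codeword is spread over about $\sqrt n$ levels, of which only a bounded number are useful to the code. This accounts for the $\frac12\log n$ in (1). A predictor that sees the past knows its running loss and can narrow the spread through its actions. It is constrained because the predictors must jointly cover an i.i.d. source.

Martinian and Wornell (2004) observed that feedforward reduces redundancy in an erasure example. Their encoder runs backward in time, as does the auxiliary process in our analysis. Steering a running information density appears in channel coding with feedback (Wagner et al., 2020), and ratios of varentropies govern the conversion of one distribution into another (Kumagai and Hayashi, 2017). The time weights in our converse were suggested by entropy formulas for the Föllmer process (Eldan and Mikulincer, 2020).

## 2. Preliminaries

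### 2.1 Compressor-predictor systems

Let $P$ be a fully supported distribution on a finite set $\mathcal X$, let $X^n\sim P^n$, and let $\ell:\mathcal X\times\mathcal A\to[0,\infty]$. We assume that the Bayes risk $\Phi(p)=\min_a\mathbb E_p\ell(X,a)$ is finite, continuous, and attained at an action $a(p)$. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $(P,\ell,R)$, and $n$ is large.

**Definition 1** *A system with $M$ messages consists of a compressor $\mathsf c:\mathcal X^n\to\{1,\dots,M\}$ and predictors $\mathsf a_t:\{1,\dots,M\}\times\mathcal X^{t-1}\to\mathcal A$. Its loss is $L=\sum_t\ell(X_t,\mathsf a_t(m,X^{t-1}))$, where $m=\mathsf c(X^n)$. We write $L_n^*(R)$ for the infimum of $\mathbb EL$ when $M=\lfloor e^{nR}\rfloor$.*

The function $d(R)=\min\{\mathbb E\Phi(P_{X|U}):I(X;U)\le R\}$ is convex. Fix $R>0$ at which it has a supporting line of slope $-\lambda<0$. The *redundancy* of a system, in nats, is $\Delta=(\mathbb EL-n\,d(R))/\lambda$.

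The lower convex envelope of $p\mapsto D(p\|P)+\Phi(p)/\lambda$ equals $R+d(R)/\lambda$ at $P$. A supporting hyperplane gives a function $j$ on $\mathcal X$ such that, for all $p$,

$$\varepsilon(p):=D(p\|P)+\Phi(p)/\lambda-\mathbb E_pj\ge0,\qquad \mathbb E_Pj=R+d(R)/\lambda.\tag{4}$$

The posteriors of an optimal $U$ are zeros of $\varepsilon$.

**Definition 2 (Regular rate)** *The rate $R$ is regular if:*

1. *the zeros of $\varepsilon$ form a linearly independent set $\{P_u\}_{u\in\mathcal U}$, and $P=\sum_u\pi_uP_u$ with all $\pi_u>0$;*
2. *each $P_u$ has full support, $\Phi$ is $C^4$ near $P_u$, and the Hessian of $\varepsilon$ on the simplex is positive definite at $P_u$.*

For a finite action set with finite losses, the second condition is automatic. Indeed, $\varepsilon$ is then a minimum of divergences from finitely many sub-probability measures, so $\varepsilon(p)=D(p\|P_u)$ near $P_u$.

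### 2.2 The redundancy coefficient

Let $R$ be regular and let $(X,U)$ have law $P_{XU}(x,u)=\pi_uP_u(x)$. Then $I(X;U)=R$ and $|\mathcal U|\ge2$. By linear independence, the map $b\mapsto\mathbb E[b(U)|X]$ is injective, and every function of $u$ has the form $\mathbb E[g(X)|U=u]$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_{XU})$, and put

$$\imath(x,u)=\log\frac{P_u(x)}{P(x)}-R,\qquad \bar f=\mathbb E[f|U],\qquad f^\circ=f-\bar f.$$

Define a self-adjoint operator $G$ by

$$\langle f,Gf\rangle=\sum_u\pi_u\,\frac{d^2}{ds^2}\,\varepsilon\big(P_u(1+sf^\circ(\cdot,u))\big)\Big|_{s=0}.\tag{5}$$

It acts separately on each $f(\cdot,u)$. Its kernel consists of the functions of $u$, and it is invertible on $\{f:\bar f=0\}$. Concavity of $\Phi$ gives $\langle f,Gf\rangle\le\|f^\circ\|^2$, with equality for finite action sets.

The form $\langle f,Gf\rangle+\|\mathbb E[f|X]\|^2$ is positive definite, and $\imath$ is not a function of $x$ alone. Hence

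$$A=\min\{\langle h,Gh\rangle:\ \mathbb E[h|X]=0,\ \langle h,\imath\rangle=-1\}\tag{6}$$

is finite and positive. For $f$ of mean zero, let

$$y_f=\mathbb E[f+\imath|X],\qquad v_f=\|f\|^2-\|f+\imath-y_f\|^2=\|y_f\|^2-\|\imath\|^2-2\langle f,\imath\rangle,\tag{7}$$

and define

$$2\alpha=\inf_{f:\ \mathbb Ef=0,\ v_f>0}\left\{\frac{\langle f,Gf\rangle}{v_f}+A\|y_f\|^2\right\}.\tag{8}$$

**Theorem 1** *At every regular rate,*

$$L_n^*(R)=n\,d(R)+\lambda\alpha\log n+O(\log\log n).\tag{9}$$

*If $\alpha=0$ and the infimum in (8) is attained, then $L_n^*(R)=n\,d(R)+O(1)$.*

The choice $f=-\imath$ gives

$$2\alpha\le\frac{\langle\imath,G\imath\rangle}{\|\imath\|^2}\le1-\frac{\|\bar\imath\|^2}{\|\imath\|^2}.\tag{10}$$

Since $\bar\imath(u)=D(P_u\|P)-R$, we have $\alpha<\frac12$ unless all the divergences $D(P_u\|P)$ coincide.

## 3. Bounds on redundancy

We first record two descriptions of $\alpha$. We then prove the lower and upper bounds in Theorem 1.

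### 3.1 Characterizing the coefficient

The following lemmas are finite-dimensional and are proved in Appendix A.

**Lemma 1** *If the infimum in (8) is not attained, then for each $n$ there is a feasible $f$ with $\|f\|\le C$, $f^\circ=0$ and $v_f\ge1/\log n$, whose objective value is at most $2\alpha+A/\log n$.*

**Lemma 2** *If $\alpha>0$, there are $B\in(0,A]$ and mean-zero functions $y(x)$ and $k(x)$ with the following properties. Put $\eta=A-B$, $\rho=B\imath+\eta y$ and $\nu=\rho/B-k$. Then $\bar\rho=\bar k=0$ and*

$$\langle\nu,G^{-1}\nu\rangle=\frac1A,\qquad\langle\nu,G^{-1}k\rangle=0,\qquad\langle k,G^{-1}k\rangle\le\frac{\eta}{AB},\tag{11}$$

$$\|\rho\|^2-\eta A\|y\|^2=2\alpha B.\tag{12}$$

### 3.2 Converse

**Lemma 3** *Let $P_u$ be a zero of $\varepsilon$ nearest to $p$. Then $\varepsilon(p)\ge c|p-P_u|^2$. If $\mathbb E_{P_u}g=0$, then, with $G_u$ the block of $G$ at $u$,*

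$$\varepsilon(p)\ge\mathbb E_pg-\tfrac12\mathbb E_{P_u}[g\,G_u^{-1}g]-C\|g\|_\infty^3.\tag{13}$$

**Proof** The first claim follows from compactness and Definition 2. Let $r=|p-P_u|$. Since $\mathbb E_pg\le Cr\|g\|_\infty$, the first claim gives (13) unless $r\le C\|g\|_\infty$. In that case write $p=P_u(1+z)$, use $\varepsilon(p)\ge\frac12\mathbb E_{P_u}[z\,G_uz]-Cr^3$, and complete the square. ∎

**Proof of the lower bound in Theorem 1** Fix a system. Let $\mathcal F_t=\sigma(m,X^t)$, let $p_t$ be the law of $X_t$ given $\mathcal F_{t-1}$, and let $P_{U_t}$ be a zero of $\varepsilon$ nearest to $p_t$. We have $\mathbb EL\ge\sum_t\mathbb E\Phi(p_t)$ and $\sum_t\mathbb ED(p_t\|P)=I(m;X^n)\le nR$. With $r_t^2=\mathbb E\varepsilon(p_t)$, (4) gives

$$\Delta\ge\sum_tr_t^2+\big(nR-I(m;X^n)\big)\ge0.\tag{14}$$

We may therefore assume $\alpha>0$ and, by (10), $\Delta\le\log n$.

*Step 1: the accumulated information density is nearly constant.* Let $\tilde S=\sum_t\imath(X_t,U_t)$. For each fixed message, $\prod_tP_{U_t}(x_t)$ is a distribution on $\mathcal X^n$. Summing over messages gives $\mathbb Ee^{\tilde S}\le1$. Also, by Lemma 3 and (14),

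$$\mathbb E\tilde S=I(m;X^n)-nR-\sum_t\mathbb ED(p_t\|P_{U_t})\ge-C\Delta.$$

Hence $\mathbb E|\tilde S|\le C\log n$.

*Step 2: a test martingale.* Put $\tau_t=n-t+\lceil\log^3n\rceil$ and

$$K=\sum_{t=1}^n1/\tau_t=\log n-O(\log\log n).$$

By (14) and Cauchy–Schwarz, $\sum_tr_t/\tau_t=O(1)$. With the functions of Lemma 2, define

$$\mu_t=\mathbb E[\rho(X_t,U_t)|\mathcal F_{t-1}],\quad\zeta_t=\rho(X_t,U_t)-\mu_t,\quad H_t=\sum_{i\le t}\frac{\zeta_i}{\tau_i},\quad J_t=\sum_{i\le t}\frac{y(X_i)}{\tau_i}.$$

Here $H$ is a martingale for $(\mathcal F_t)$, and $J$ is a martingale for the filtration of the source alone. By Burkholder's inequality, $\|H_t\|_4+\|J_t\|_4\le C\tau_t^{-1/2}$.

Given a function $q(u)$, choose $g(x)$ with $\bar g=q$. Lemma 3 gives

$$\mathbb E[g(X_t)|\mathcal F_{t-1}]=q(U_t)+O\big(\sqrt{\varepsilon(p_t)}\big).\tag{15}$$

Since $X_t\sim P$, it follows that $\mathbb Eq(U_t)=\mathbb Eq(U)+O(r_t)$. Taking $q=\mathbb E[\rho^2|U]$ and using $|\mu_t|\le C\sqrt{\varepsilon(p_t)}$, we get $\mathbb E\zeta_t^2=\|\rho\|^2+O(r_t)$. Consequently

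$$\sum_t\mathbb EH_{t-1}^2\le\sum_t\frac{\mathbb E\zeta_t^2}{\tau_t}=\|\rho\|^2K+O(1),\qquad\sum_t\mathbb EJ_{t-1}^2\le\|y\|^2K.\tag{16}$$

Summation by parts gives $\sum_ty(X_t)=\tau_nJ_n+\sum_tJ_{t-1}$. Therefore

$$B\tilde S=\sum_t\zeta_t+\sum_t(\mu_t-\eta J_{t-1})-\eta\tau_nJ_n.$$

Multiply by $H_n$ and take expectations. By Azuma's inequality, $|H_n|\le C/\log n$ outside an event of probability $n^{-3}$, while $|H_n\tilde S|\le Cn\log n$ always. Step 1 then gives $\mathbb E|H_n\tilde S|=O(1)$. Also $\tau_n\mathbb E|H_nJ_n|=O(1)$. Since $\mu_t$ and $J_{t-1}$ are $\mathcal F_{t-1}$-measurable, we obtain

$$-\sum_t\mathbb E[H_{t-1}\mu_t]=\|\rho\|^2K-\eta\sum_t\mathbb E[H_{t-1}J_{t-1}]+O(1).\tag{17}$$

*Step 3: averaging over the labels.* Let $\mathbb Eq(U)=0$, and let $F_t$ be one of $H_t^2$, $H_tJ_t$, $J_t^2$. We claim that

$$\sum_t\mathbb E[F_{t-1}q(U_t)]=O(1).\tag{18}$$

By (15), replacing $q(U_t)$ by $g(X_t)$ costs at most $C\sum_tr_t/\tau_t=O(1)$. The variables $g(X_t)$ are i.i.d. and centered.

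Split time into blocks $\{t:i^2\le\tau_t<(i+1)^2\}$, each of length at most $2i+1$. Between two times in block $i$, $H$ and $J$ change by $O(i^{-3/2})$ in $L^4$, so $F$ changes by $O(i^{-5/2})$ in $L^1$. Freezing $F$ on the block therefore costs $O(i^{-3/2})$. By Cauchy–Schwarz, the frozen sum contributes at most $Ci^{-2}\sqrt i$. Summing over $i$ proves (18).

*Step 4: completing the square.* Apply (13) to $p_t$ and

$$g_t=-H_{t-1}\nu(\cdot,U_t)-(H_{t-1}-AJ_{t-1})k=-H_{t-1}\rho(\cdot,U_t)/B+AJ_{t-1}k.$$

The cubic errors have expectation $O(\tau_t^{-3/2})$ and sum to $O(1)$. Because the source is memoryless, $\mathbb E[J_{t-1}k(X_t)]=0$, so $\mathbb Eg_t(X_t)=-\mathbb E[H_{t-1}\mu_t]/B$.

By (18), the coefficients of the quadratic term in (13) can be replaced by their averages, which are given in (11). Using (14) and (17), and suppressing the index $t-1$,

$$\begin{aligned}2\Delta&\ge\frac2B\Big(\|\rho\|^2K-\eta\sum_t\mathbb E[HJ]\Big)-\frac1A\sum_t\mathbb EH^2-\frac{\eta}{AB}\sum_t\mathbb E(H-AJ)^2-C\\&=\frac1B\Big(2\|\rho\|^2K-\sum_t\mathbb EH^2-\eta A\sum_t\mathbb EJ^2\Big)-C.\end{aligned}$$

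By (16) and (12), this is at least $2\alpha K-C$. ∎

### 3.3 Achievability

Define the *score* $s(x,a)=j(x)-\ell(x,a)/\lambda-R$. By (4), the total score $S=\sum_ts(X_t,a_t)$ of a system satisfies $\mathbb ES=-\Delta$. The Gibbs variational formula and (4) also give

$$\mathbb E_P\,e^{s(X,a)+R}\le1\quad\text{for all }a.\tag{19}$$

For $p$ near $P_u$, the affine map $q\mapsto\mathbb E_q\ell(X,a(p))$ is the tangent to $\Phi$ at $p$. Thus $s(x,a(p))$ is $C^3$ in $p$, and

$$s(x,a(P_u))=\imath(x,u),\qquad\mathbb E_p[s(X,a(p))-\imath(X,u)]=D(p\|P_u)-\varepsilon(p).\tag{20}$$

We will draw $M$ predictors at random and let the compressor name the one with the largest score. A *static* predictor draws i.i.d. labels $U_t\sim\pi$ and plays $a(P_{U_t})$. For $n/2\le n'\le n$, call $x^{n'}$ *typical* if its letter counts are within $n^{0.6}$ of $n'P$. The next estimate is the standard one behind (1).

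**Lemma 4** *There are $c_0,c_1>0$ with the following property. Let $x^{n'}$ be typical, let $\mu=\sum_{t\le n'}\mathbb E[\imath|X=x_t]$, and let $|w|\le c_1n$. Then the score $S'$ of a static predictor on $x^{n'}$ satisfies*

$$\mathbb P[w\le S'\le w+c_0]\ge c\,n^{-1/2}\exp\big(-n'R-w-C(w^2+\mu^2)/n\big).\tag{21}$$

**Proof** Change the law of $U_t$ to $P_{U|X}(\cdot|x_t)$. On the event in question, the likelihood ratio is at least $e^{-n'R-w-c_0}$. Under the new law $S'$ has mean $\mu$, and its variance lies in $[cn,Cn]$ under every exponential tilt with parameter in $[-1,1]$. A tilt of size at most $C|w-\mu|/n$ moves the mean to $w$ and contributes a likelihood ratio of at least $e^{-c_0-C(w-\mu)^2/n}$. By the Berry–Esseen theorem, the tilted probability is at least $n^{-1/2}$ if $c_0$ is large. ∎

Let $h$ attain (6). Let $f$ attain (8) if possible, and otherwise take $f$ from Lemma 1. Write $y=y_f$, $v=v_f$ and $\xi=\imath-y$.

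**Adaptive predictor:** Let $N=\lfloor c_2n\rfloor$, where $c_2$ is a small constant. For the first $n'=n-N$ steps the predictor is static and accumulates a score $S'$. It then sets $W_0$ equal to $S'$ plus an independent standard Cauchy variable.

Relabel the remaining times as $1,\dots,N$. From now on $\tau_t=N-t+\tau_*$, where $\tau_*=\lceil C_*(1+1/v)^{C_*}\rceil$ for a large constant $C_*$. Let $[\cdot]$ denote clipping to $[-c_3,c_3]$, and put

$$J_t=\sum_{i\le t}\frac{y(X_i)}{\tau_i},\qquad\varphi_t=[J_{t-1}],\qquad\omega_t=\Big[\frac{W_{t-1}}{v\tau_t}\Big].$$

At time $t$ the predictor draws a label, acts, and updates its state:

$$\begin{aligned}U_t&\sim\pi_u\big(1+\omega_t\bar f(u)+\varphi_t\bar h(u)\big),\\a_t&=a\Big(P_{U_t}\big(1+\omega_tf^\circ(\cdot,U_t)+\varphi_th^\circ(\cdot,U_t)\big)\Big),\\W_t&=W_{t-1}+\xi(X_t,U_t)+\varphi_t.\end{aligned}\tag{22}$$

We take $c_3$ so small that all multiplicative perturbations, here and in Appendix B, lie in $[\frac12,\frac32]$ and that (20) applies.

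Let $T$ be the score of these $N$ steps. It is a function of $(W_0,U^N,X^N)$, and $|T|\le CN$. Let $Q$ be the law that $(W_0,U^N)$ would have given $X^N$ if (22) were started from $W_0\sim\mathcal N(0,N)$. Put $b_n=1$ if $\alpha=0$ and (8) is attained, and $b_n=\log\log n$ otherwise.

**Lemma 5** *There is a conditional law $\Gamma\ll Q$ of $(W_0,U^N)$ given $X^N$ such that, under $P^N\times\Gamma$,*

$$\mathbb E\Big(\log\frac{d\Gamma}{dQ}-NR-T\Big)_+\le\alpha\log n+O(b_n),\qquad\mathbb E\log(1+|T+W_0|)=O(b_n),\qquad\mathbb ET^2=O(n).$$

The middle bound says that the second phase nearly cancels the score of the first. The proof, given in Appendix B, generates the state backward in time.

**Proof of the upper bound in Theorem 1** Fix $x^n$ such that both it and its prefix of length $n'$ are typical. This fails with probability $o(1/n)$.

Let $0\le l\le n^{1/4}$. For each value of $(W_0,U^N)$, apply Lemma 4 with $w=-l-T$, which is allowed when $c_2$ is small. On the event in (21), the Cauchy density at $W_0-S'$ is at least $c(1+l)^{-2}(1+|T+W_0|)^{-2}$. Lebesgue measure dominates $\sqrt{2\pi N}$ times the law $\mathcal N(0,N)$, and this cancels the factor $n^{-1/2}$. Given $W_0$, the second phase is independent of $S'$. Hence one adaptive predictor satisfies

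$$\mathbb P[S\ge-l]\ge\frac{c\,e^{l-nR}}{(1+l)^2}\int\frac{e^{NR+T-C(T^2+\mu^2)/n}}{(1+|T+W_0|)^2}\,dQ\ \ge\ \frac{e^{l-nR-\chi(x^n)}}{(1+l)^2},\tag{23}$$

where the last step is a change of measure to $\Gamma$ followed by Jensen's inequality, and

$$\chi(x^n)=C+\mathbb E_\Gamma\Big[\Big(\log\frac{d\Gamma}{dQ}-NR-T\Big)_++2\log(1+|T+W_0|)+C\,\frac{T^2+\mu^2}{n}\Big].$$

By Lemma 5 and $\mathbb E\mu^2=O(n)$, we have $\mathbb E\chi(X^n)\le\alpha\log n+O(b_n)$.

Draw independent random seeds for $\lfloor M/2\rfloor$ adaptive predictors and $\lceil M/2\rceil$ static ones, and let $S^*$ be the largest score. Always $S^*\ge-Cn$. Lemma 4 with $n'=n$ and $w=-n^{1/4}$ shows that the static predictors alone ensure $S^*\ge-n^{1/4}$, except with probability $o(1/n)$. By (23),

$$-\mathbb ES^*\le o(1)+\mathbb E\int_0^\infty\exp\Big(-\frac{e^{l-\chi}}{3(1+l)^2}\Big)\,dl\le\mathbb E\big[\chi+C\log(2+\chi)\big]\le\alpha\log n+O(b_n).$$

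Some realization of the seeds performs at least this well, and it defines a deterministic system. ∎

## 4. Classes of losses

The coefficient has a closed form when there are as many posteriors as source letters. This covers every binary source at every regular rate.

**Theorem 2** *Suppose $R$ is regular and $|\mathcal U|=|\mathcal X|$. Let $g(x)$ be the unique function with $\bar g=\bar\imath$, and put $\nu=\imath-g$, $\sigma=\|\nu\|$ and $\gamma=\|g\|$. Then*

$$\alpha=\frac{(\sigma-\gamma)_+^2}{2\langle\nu,G^{-1}\nu\rangle}.\tag{24}$$

*If $\gamma>\sigma$, the optimal redundancy is bounded. For finite action sets, $\alpha=\frac12(1-\gamma/\sigma)_+^2$.*

**Proof** The map $b\mapsto\mathbb E[b(U)|X]$ is now bijective, so $f^\circ$ and $\mathbb E[f|X]$ can be prescribed independently. In (6) we have $\langle h,\imath\rangle=\langle h^\circ,\nu\rangle$, whence $A=1/\langle\nu,G^{-1}\nu\rangle$.

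Put $r=\|y_f-g\|$ and $z=-\langle f^\circ,\nu\rangle$. Then (7) reads $v_f=r^2-\sigma^2+2z$. For given $(r,z)$, the least values of $\langle f,Gf\rangle$ and $\|y_f\|^2$ are $Az^2$ and $(r-\gamma)^2$. Optimizing over $z$ gives

$$2\alpha/A=\min_{r\ge0}\big\{(\sigma^2-r^2)_++(r-\gamma)^2\big\}=(\sigma-\gamma)_+^2.$$

If $\gamma>\sigma$, the infimum in (8) is attained at $r=\gamma$, $z=0$. ∎

**Example 1 (Zero-one loss)** Let $P$ be Bernoulli$(p)$ and $0<D<p\le\frac12$. Let $R=\mathsf H(p)-\mathsf H(D)$, where $\mathsf H$ is the binary entropy. The posteriors are Bernoulli$(D)$ and Bernoulli$(1-D)$, and the rate is regular. Here

$$g(x)=-\log P(x)-\mathsf H(p),\qquad\nu(x,u)=\log P_u(x)+\mathsf H(D),$$

which gives (3).

For a fair coin, $\alpha=\frac12$. Since $\mathsf V$ increases on $(0,0.083]$, sources with $p\le0.083$ have bounded redundancy at all of these rates. For $p=0.2$ there is a threshold $D^*\approx0.022$: the redundancy is bounded for $D<D^*$ and grows logarithmically for $D^*<D<p$.

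**Example 2 (Square loss)** Let $X$ be uniform on $\{-1,1\}$ and $\ell(x,a)=(x-a)^2$. For $\theta\in(0,1)$, let $R=\log2-\mathsf H(\frac{1+\theta}2)$. The posteriors have means $\pm\theta$, $\lambda=2\theta/\operatorname{artanh}\theta$, and the rate is regular. By symmetry $g=0$. On $\{f:\bar f=0\}$, the operator $G$ is multiplication by $1-2(1-\theta^2)/\lambda$. Therefore

$$\alpha=\frac12\Big(1-\frac{(1-\theta^2)\operatorname{artanh}\theta}{\theta}\Big).$$

This tends to $0$ at low rates and to $\frac12$ at high rates.

For log-loss at rates below the entropy, $\lambda=1$ and $\varepsilon\equiv0$. These rates are not regular, but setting $G=0$ in (8) gives $\alpha=0$, in agreement with Shkel et al. (2018).

## 5. Discussion

Formula (24) separates two uses of the past. Curvature of the Bayes risk lets the predictor adjust its forecast as its posterior drifts, which enlarges the denominator. Log-loss is the extreme case of this effect. Unequal divergences $D(P_u\|P)$ let the predictor steer its running score, which reduces the numerator. The second effect alone can make the redundancy bounded, even with two actions.

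Theorem 1 concerns expected loss for a known source, and it does not cover irregular rates. When the posteriors are linearly dependent, the proof of (18) fails, and the predictor may also be able to control the variance of its score. We leave that case open. We also do not know whether the $O(\log\log n)$ remainder can be removed, or whether the coefficient can be attained by an efficient compressor.

## Appendix A. Proofs of Lemmas 1 and 2

For mean-zero $f$ and $v\ge0$, put $z(f,v)=v+\|\imath\|^2+2\langle f,\imath\rangle$. Consider the convex program

$$\text{minimize }\ \frac{\langle f,Gf\rangle}{v}+A\,z(f,v)\quad\text{subject to }\ \|y_f\|^2\le z(f,v).\tag{25}$$

At $v=0$, the ratio is $0$ if $Gf=0$ and $\infty$ otherwise.

On a sublevel set, $z$ and $\|y_f\|$ are bounded, and $\langle f,Gf\rangle\le Cv\le C+C\|f\|$. The positive definiteness noted before (6) gives $\|f\|^2\le C+C\|f\|$. By lower semicontinuity, a minimizer $(f_*,v_*)$ exists. Taking $v=v_f$ shows that the minimum is at most $2\alpha$.

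Conversely, let $(f,v)$ be feasible with $v>0$. Choose a nonzero mean-zero $b(u)$ with $\langle b,\imath\rangle\le0$. Since $\mathbb E[b|X]\ne0$, some $f'=f+sb$ with $s\ge0$ has $\|y_{f'}\|^2=z(f,v)$. Then $v_{f'}\ge v$ and $Gf'=Gf$. So the objective of (8) at $f'$ is at most that of (25) at $(f,v)$.

If $v_*>0$, this shows that the minimum equals $2\alpha$ and that (8) is attained. If $v_*=0$, then $f_*^\circ=0$, and $(f_*,v)$ is feasible for every $v>0$ at an extra cost of $Av$. Letting $v\to0$ again identifies the minimum as $2\alpha$. Taking $v=1/\log n$ proves Lemma 1.

For Lemma 2, note that the constraint in (25) is strict for large $v$. Hence there is a Lagrange multiplier $\eta\ge0$. With $B=A-\eta$, the pair $(f_*,v_*)$ minimizes

$$\langle f,Gf\rangle/v+B\,z(f,v)+\eta\|y_f\|^2,$$

and the minimum is $2\alpha$. Taking $f=-\imath$ and $v\to\infty$ shows that $\alpha>0$ forces $B>0$. After minimizing over $v$, we see that $f_*$ minimizes

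$$2\sqrt{B\langle f,Gf\rangle}+B\|\imath\|^2+2B\langle f,\imath\rangle+\eta\|y_f\|^2.$$

Put $y=y_{f_*}$ and $\rho=B\imath+\eta y$. Perturbing $f_*$ in an arbitrary direction $f$, and then along $f_*$ itself, gives

$$|\langle f,\rho\rangle|\le\sqrt{B\langle f,Gf\rangle},\qquad\langle f_*,\rho\rangle=-\sqrt{B\langle f_*,Gf_*\rangle}.$$

The first relation yields $\bar\rho=0$ and $\langle\rho,G^{-1}\rho\rangle\le B$. The second, together with $\langle f_*,y\rangle=\|y\|^2-\langle\imath,y\rangle$, yields

$$2\alpha=B\|\imath\|^2+2\eta\langle\imath,y\rangle-\eta\|y\|^2,$$

which is (12).

Let $\mathcal K=\{k(x):\bar k=0\}$. Let $k$ be the projection of $\rho/B$ onto $\mathcal K$ in the inner product $\langle\cdot,G^{-1}\cdot\rangle$. Put $\nu=\rho/B-k$ and $q=\langle\nu,G^{-1}\nu\rangle$. Since $\nu-\imath$ depends only on $x$, the minimizer of (6) has $\langle h,\nu\rangle=-1$. Cauchy–Schwarz gives $Aq\ge1$.

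On the other hand, $\mathbb E[G^{-1}\nu|X]$ is orthogonal to $\mathcal K$, so it equals $\mathbb E[b(U)|X]$ for some $b$. Then $(b-G^{-1}\nu)/q$ is feasible in (6) and has value $1/q$. Thus $q=1/A$. By Pythagoras, $\langle k,G^{-1}k\rangle\le1/B-1/A$, which completes the proof of (11). ∎

## Appendix B. Proof of Lemma 5

Put $\psi=f+\xi$. Then $\mathbb E[\psi|X]=0$ and

$$v=\|f\|^2-\|\psi\|^2=\|\xi\|^2-2\langle\psi,\xi\rangle.\tag{26}$$

Recall that $\|f\|$ and $v$ are bounded, and that either $v$ is independent of $n$ or $f^\circ=0$. We abbreviate $\tau=\tau_t$. The notation $O^*$ hides a constant times a fixed power of $1+1/v$, independent of $\tau_*$. Note that $\log\tau_*=O(b_n)$.

**Construction.** Draw $W_N=V_N$, independently of $X^N$, uniformly from the centered interval with variance $v\tau_*$. For $t=N,\dots,1$, put $\tilde\omega_t=[V_t/(v\tau_t)]$ and draw $(\tilde U_t,U_t)$ from a maximal coupling of the two laws

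$$P_{U|X}(u|X_t)\big(1+\tilde\omega_t\psi(X_t,u)\big),\qquad P_{U|X}(u|X_t)\big(1+\tilde\omega_t\psi(X_t,u)+\varphi_th(X_t,u)\big).$$

Set $V_{t-1}=V_t-\xi(X_t,\tilde U_t)$, and obtain $W_{t-1}$ by inverting the last line of (22). Let $\Gamma$ be the resulting law of $(W_0,U^N)$ given $X^N$.

The auxiliary state $V_t$ is independent of $X^t$. Hence, given $(V_t,X^{t-1})$, the pair $(X_t,U_t)$ has density $1+\tilde\omega_t\psi+\varphi_th$ with respect to $P_{XU}$. Moreover, $\mathbb EJ_{t-1}^4\le C\tau^{-2}$, so

$$\mathbb E\varphi_t^2\le\|y\|^2/\tau,\qquad\mathbb E|J_{t-1}-\varphi_t|\le C\tau^{-2},\qquad|\mathbb E[\tilde\omega_t\varphi_t]|\le C\tau^{-2}.\tag{27}$$

**Moments of $V_t$.** Let $\beta=1-\|\xi\|^2/v$. Since $\|\xi\|^2\ge\mathbb E\operatorname{Var}(\imath|X)>0$, we have $\beta\le1-2\kappa$ for a constant $\kappa\in(0,\frac14]$. By (26), $\mathbb E[V_{t-1}-V_t|V_t]=\beta v\tilde\omega_t/2$. The increments are bounded and $0\le vV_t\tilde\omega_t\le V_t^2/\tau$. Therefore

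$$\mathbb EV_{t-1}^2\le\Big(1+\frac{1-2\kappa}\tau\Big)\mathbb EV_t^2+C,\qquad\mathbb EV_{t-1}^4\le\Big(1+\frac{2-4\kappa}\tau\Big)\mathbb EV_t^4+C\,\mathbb EV_t^2+C.$$

Backward induction gives $\mathbb EV_t^2\le C\tau$ and $\mathbb EV_t^4\le C\tau^2$.

Clipping changes a number $z$ by at most $Cz^2$. So the error $e_t=\mathbb EV_t^2-v\tau_t$ satisfies $e_N=0$ and

$$e_{t-1}=(1+\beta/\tau)e_t+O^*(\tau^{-1/2}).$$

For large $C_*$ we have $\tau\ge|\beta|$ and $(1+1/\tau)^{1-\kappa}\ge1+(1-\frac32\kappa)/\tau$. Induction then gives $e_t=O^*(\tau^{1-\kappa})$. Thus

$$\mathbb E\tilde\omega_t^2=\frac1{v\tau}+O^*(\tau^{-1-\kappa}),\qquad\mathbb E|\tilde\omega_t|^3=O^*(\tau^{-3/2}).\tag{28}$$

**Comparison of $W_t$ and $V_t$.** We have $W_t-V_t=-\sum_{i>t}\delta_i$, where

$$\delta_i=\xi(X_i,U_i)-\xi(X_i,\tilde U_i)+\varphi_i.$$

The coupling gives $\mathbb E\delta_i^2\le C\,\mathbb E|\varphi_i|\le C\tau_i^{-1/2}$. Given $X^N$, $V_N$ and the labels at times after $i$, the mean of $\delta_i$ is

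$$\hat\delta_i=\varphi_i\big(1+\mathbb E[h\xi|X=X_i]\big).$$

The variables $\delta_i-\hat\delta_i$ are martingale differences in backward time. Since $\langle h,\xi\rangle=-1$, the variables $\hat\delta_i$ are martingale differences in forward time. It follows that

$$\mathbb E[W_t-V_t|X^t]=0,\qquad\mathbb E(W_t-V_t)^2\le C\sqrt\tau.\tag{29}$$

In particular, $\|\omega_t-\tilde\omega_t\|_2=O^*(\tau^{-3/4})$ and $\mathbb E|\omega_t|^3=O^*(\tau^{-3/2})$.

Let $g(x,u)$ be bounded with mean zero, and write $g_t=g(X_t,U_t)$. Outside a clipping event of probability $O^*(1/\tau)$,

$$\omega_t-\tilde\omega_t=\frac{W_t-V_t-\xi(X_t,U_t)-\varphi_t}{v\tau}.$$

By Cauchy–Schwarz, using this identity everywhere costs $O^*(\tau^{-5/4})$ in $L^1$.

Given $X^N$, $V_N$ and the later labels, the mean of $g_t$ is $\mathbb E[g|X=X_t]+O(|\tilde\omega_t|+|\varphi_t|)$. So (29) gives $\mathbb E[(W_t-V_t)g_t]=O^*(\tau^{-1/4})$. Also $\mathbb E[\xi(X_t,U_t)g_t]=\langle\xi,g\rangle+O^*(\tau^{-1/2})$. Using (27), (28) and $\psi-\xi=f$, we conclude that

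$$\mathbb E[\omega_tg_t]=\frac{\langle f,g\rangle}{v\tau}+O^*(\tau^{-1-\kappa}),\qquad\mathbb E[\varphi_tg_t]=\langle h,g\rangle\,\mathbb E\varphi_t^2+O(\tau^{-2}).\tag{30}$$

**A second-order rule.** Let $F(x,u,\omega,\varphi)$ vanish at $\omega=\varphi=0$ and have bounded derivatives in $(\omega,\varphi)$ up to order three. Suppose that

$$\big\langle1+\omega f+\varphi h,\ F(\cdot,\cdot,\omega,\varphi)\big\rangle=q_1\omega^2+q_2\omega\varphi+q_3\varphi^2+O(|\omega|^3+|\varphi|^3).\tag{31}$$

Then

$$\mathbb EF(X_t,U_t,\omega_t,\varphi_t)=\frac{q_1}{v\tau}+q_3\,\mathbb E\varphi_t^2+O^*(\tau^{-1-\kappa}).\tag{32}$$

To see this, expand $F$ to second order. Its linear coefficients have mean zero by (31), so (30) applies to them. In the quadratic terms, replace $\omega_t$ by $\tilde\omega_t$ at a cost of $O^*(\tau^{-5/4})$. Then replace the conditional law of $(X_t,U_t)$ by $P_{XU}$ at a cost of $O^*(\tau^{-3/2})$, and use (27) and (28).

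We apply the rule to

$$F_1=\log(1+\omega\bar f+\varphi\bar h),\qquad F_2=s(x,a)-\imath(x,u),$$

where $a$ is the action in (22). Put $z=\omega f+\varphi h$. The quadratic form in (31) is $\frac12\|\bar z\|^2$ for $F_1$. By (20), it is $\frac12\|z^\circ\|^2-\frac12\langle z,Gz\rangle$ for $F_2$. Write $F_{1,t}$ and $F_{2,t}$ for the values at time $t$.

Let $F_{0,t}=\log(1+\tilde\omega_t\psi(X_t,U_t)+\varphi_th(X_t,U_t))$. A direct expansion using (27) and (28) gives

$$\mathbb EF_{0,t}=\frac{\|\psi\|^2}{2v\tau}+\frac{\|h\|^2}2\,\mathbb E\varphi_t^2+O^*(\tau^{-1-\kappa}).$$

Combining this with (26), (27), (32) and $\langle h,Gh\rangle=A$,

$$\mathbb E[F_{0,t}-F_{1,t}-F_{2,t}]\le\frac1{2\tau}\Big(\frac{\langle f,Gf\rangle}v+A\|y\|^2-1\Big)+O^*(\tau^{-1-\kappa}).\tag{33}$$

Similarly, $\mathbb E[F_{0,t}-F_{1,t}]\le C/\tau+O^*(\tau^{-1-\kappa})$, because $\|f^\circ\|^2/v\le C$. For large $C_*$, these $O^*$ terms sum over $t$ to at most one.

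**Divergence analysis.** Put

$$Z=\sum_tF_{2,t},\qquad\Lambda=\log\frac{d\Gamma}{dQ}-\sum_t\log\frac{P_{U_t}(X_t)}{P(X_t)}.$$

Then $\Lambda-Z=\log\frac{d\Gamma}{dQ}-NR-T$.

For fixed $(X^N,U^N)$, the map $W_N\mapsto W_0$ is a translation. The density of $W_N$ is at most one, and $\mathbb EW_0^2=O(N)$. Apply the chain rule in backward time. Conditioning also on the auxiliary labels can only decrease entropy, so

$$\mathbb E\Lambda\le\tfrac12\log N+C+\sum_t\mathbb E[F_{0,t}-F_{1,t}].$$

Hence $\mathbb E\Lambda\le C\log n$. Since $\sum_t1/\tau_t=\log n+O(b_n)$, (33) and the choice of $f$ give

$$\mathbb E[\Lambda-Z]\le\alpha\log n+O(b_n).$$

Under $P^N\times Q$, each $X_t$ is independent of the past and of $U_t$. Therefore $\mathbb Ee^{-\Lambda}\le1$ and, by (19), $\mathbb Ee^{Z-\Lambda}\le1$. The negative parts of $\Lambda$ and $\Lambda-Z$ thus have mean at most one. This proves the first claim of the lemma and shows that $\mathbb E|Z|=O(\log n)$.

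Finally, (22) gives $T+W_0=W_N+Y+Z$, where

$$Y=\sum_t\big(y(X_t)-\varphi_t\big)=\tau_*J_N+\sum_t(J_{t-1}-\varphi_t).$$

By (27), $\mathbb E|W_N|+\mathbb E|Y|\le C\sqrt{\tau_*}$. If $\alpha=0$ and (8) is attained, then $f^\circ=0$ and $y=0$, so $Z=0$. In all cases Jensen's inequality gives the second claim.

For the third claim, note that $|F_{2,t}|\le C(\|f^\circ\|\,|\omega_t|+|\varphi_t|)$, so $\|F_{2,t}\|_2\le C\tau_t^{-1/2}$. Together with (27), this gives $\|Z\|_2+\|Y\|_2=O(\sqrt n)$, and hence $\mathbb ET^2=O(n)$. ∎

## References

R. Eldan and D. Mikulincer. Stability of the Shannon–Stam inequality via the Föllmer process. *Probability Theory and Related Fields*, 177:891–922, 2020.

W. Kumagai and M. Hayashi. Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions. *IEEE Transactions on Information Theory*, 63(3):1829–1857, 2017.

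E. Martinian and G. W. Wornell. Source coding with fixed lag side information. arXiv:cs/0410008, 2004.

R. J. Pilc. The transmission distortion of a source as a function of the encoding block length. *Bell System Technical Journal*, 47(6):827–885, 1968.

Y. Shkel, M. Raginsky, and S. Verdú. Sequential prediction with coded side information under logarithmic loss. In *Algorithmic Learning Theory*, pages 753–769, 2018.

R. Venkataramanan and S. S. Pradhan. Source coding with feed-forward: rate-distortion theorems and error exponents for a general source. *IEEE Transactions on Information Theory*, 53(6):2154–2179, 2007.

A. B. Wagner, N. V. Shende, and Y. Altuğ. A new method for employing feedback to improve coding performance. *IEEE Transactions on Information Theory*, 66(11):6660–6681, 2020.

T. Weissman and N. Merhav. On competitive prediction and its relation to rate-distortion theory. *IEEE Transactions on Information Theory*, 49(12):3185–3194, 2003.

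Z. Zhang, E.-H. Yang, and V. K. Wei. The redundancy of source coding with a fidelity criterion. Part one: known statistics. *IEEE Transactions on Information Theory*, 43(1):71–91, 1997.
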